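# ON EXCEPTIONAL AND UNIVERSAL PARAMETERS OF HOMOGENEOUS GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

Regular Gaussian vectors with the concentration matrix $I+\varepsilon A_G$, where $A_G$ is the adjacency matrix of a simple graph, are studied for fixed $\varepsilon$ and varying $G$. Every algebraic $\varepsilon\in(0,\frac12]$ is shown to produce, in some graph, a conditional independence not explained by separation. On $n$ vertices, the least positive parameter with this effect is $4^{-n/5}$ up to a polynomial factor. For $0<\varepsilon\le0.49$, the subvectors realize the conditional independence structures of all rational positive definite matrices if and only if $1/\varepsilon$ is a totally real algebraic integer with no larger conjugate. The supremum of all real parameters having this universality property is determined exactly; it is $0.4950\ldots$

*Keywords:* Gaussian graphical model, conditional independence, Markov perfectness, conditional autoregression, marginals, totally real algebraic integers

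*AMS Subject Classification:* 60E05, 05C50, 15A15, 11R80

## 1. INTRODUCTION

The simplest Gaussian model on a graph $G$ gives all edges the same weight, so that its concentration matrix is $A^{G,\varepsilon}=I+\varepsilon A_G$. This is the one-parameter conditional autoregression of spatial statistics [2]. Lněnička and Matúš [7, Theorem 1] proved that, once $G$ is given, the conditional independence (*CI*) statements of the model are exactly those of separation, apart from finitely many values of $\varepsilon$. Amini, Aragam and Zhou [1] extended the argument to generic edge weights. These results do not say which numbers are the exceptions, or which *CI* structures arise at them.

This paper fixes the parameter and lets the graph vary. In Section 3, every nonzero algebraic number is shown to be exceptional for some graph. Thus, the theorem of [7] holds for all graphs simultaneously only at transcendental parameters. In the interval $(0,\frac12]$ the examples are positive definite, and $\frac12$ cannot be increased, see Theorem 1. By Theorem 2, the exceptional values of graphs with $n$ vertices approach zero at the exact exponential rate $4^{-n/5}$.

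The main result is that at some parameters nothing of the graphical structure survives in the marginals. For example, every rational positive definite matrix is proportional to a marginal covariance matrix of a model with $\varepsilon=\frac13$, while this is false for $\varepsilon=\frac25$. A parameter is called *universal* if its marginals exhibit the *CI* structures of all such matrices. By Theorems 3 and 4 in Section 5, a number $\varepsilon\in(0,0.49]$ is universal exactly when $1/\varepsilon$ is a totally real algebraic integer with no larger conjugate. The universal parameters form a dense subset of $(0,1/\lambda^*)$, where
$$\lambda^*=\beta^{1/2}+\beta^{-1/2}=2.0198\ldots$$
and $\beta$ is the real root of $x^3=x+1$. Between $0.49$ and $1/\lambda^*$, sufficiency is proved only under an additional assumption on the conjugates.

The nearest earlier results concern a single eigenvalue. Every totally real algebraic integer is an eigenvalue of a graph [5], even of a tree [8], and the least eigenvalues of graphs are dense below $-\lambda^*$ [6]. Here a whole block of the inverse matrix is prescribed exactly, up to a scalar, and positive definiteness is retained. The arithmetic needed for this is developed in Section 4.

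## 2. HOMOGENEOUS MODELS AND NETWORKS

The notation of [7] is kept. Unions are written by juxtaposition, $|A|$ is the determinant, and a couple $(ij|K)$ consists of distinct elements $i,j$ of a finite set $N$ and a set $K\subseteq N\setminus ij$. For a symmetric matrix $A$ let
$$\langle\!\langle A\rangle\!\rangle=\{(ij|K):\ |A_{iK,jK}|=0\}.$$
For a positive definite covariance matrix, this relation lists the valid statements $i\perp\!\!\!\perp j\,|\,K$. Inverting $A$ replaces each $(ij|K)$ by $(ij|N\setminus ijK)$ [7, Lemma 1].

The minors $|A^{G,\varepsilon}_{iK,jK}|$ are integer polynomials in $\varepsilon$. By [7, Theorem 1], such a polynomial is nonzero if and only if $i$ and $j$ are connected in the subgraph induced by $ijK$.

**Definition 1.** A number $\varepsilon\in\mathbb C\setminus\{0\}$ is *exceptional* for $G$ if it is a root of one of these nonzero polynomials. It is *regular* for $G$ if it is real and $A^{G,\varepsilon}$ is positive definite. In the latter case, the principal submatrices of $(A^{G,\varepsilon})^{-1}$ are called *$\varepsilon$-marginals*. A real $\varepsilon\ne0$ is *universal* if for every rational positive definite matrix $S$ some $\varepsilon$-marginal $S'$ satisfies $\langle\!\langle S'\rangle\!\rangle=\langle\!\langle S\rangle\!\rangle$.

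If $i,j$ have distance $\ell$ and $w_k$ counts the walks of length $\ell+k$ between them, then
$$[(A^{G,\varepsilon})^{-1}]_{i,j}=\sum_{k\ge0}w_k(-\varepsilon)^{\ell+k}. \tag{1}$$
The series converges when $1/|\varepsilon|$ exceeds the largest eigenvalue of $G$. This covers $|\varepsilon|\le1/n$ for graphs with $n$ vertices, and also every negative regular $\varepsilon$.

Two results of spectral graph theory will be used.

- **(DC)** [4] A connected graph with more than eight vertices and the least eigenvalue greater than $-2$ is of one of two kinds. Either it is the line graph of a tree or of a unicyclic graph, or it arises from the line graph of a tree by adding a nonadjacent twin of a vertex that corresponds to a pendant edge.
- **(JP)** [6] For $2<\lambda<\lambda^*$, only finitely many connected graphs have the least eigenvalue in $[-\lambda,-2)$.

From now on,
$$\lambda=1/\varepsilon,\qquad t=\lambda-2,\qquad F=\mathbb Q(\lambda),\qquad Q_G=\lambda I+A_G=\lambda A^{G,\varepsilon}.$$

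A *network* is a graph $H$ with distinguished sets of vertices $C_1,\dots,C_m$, its *ports*. Let $B$ be the matrix whose columns are the indicator vectors of the ports, and put
$$P=Q_H-BB^T,\qquad R=t\,B^TP^{-1}B.$$
The matrix $R=(r_{kl})$ is the *response*. Its entries are rational functions of $\lambda$ over $\mathbb Q$. The network is *admissible* at a real $\lambda$ if $P$ is positive definite, and then $Q_H$ is positive definite as well. Empty ports may be added freely. They contribute zero rows and columns to $R$.

The *sum* of two networks with $m$ ports is defined when $BB'^T$ is a zero-one matrix, in particular when one summand has pairwise disjoint ports. It arises from the disjoint union by joining all of $C_k$ to all of $C'_k$, for each $k$, and its ports are $C_k\cup C'_k$. To *close* a port means to drop it from the list of ports.

**Lemma 1.** Sums and closing preserve admissibility. The response of a sum is the sum of the responses. Closing the port $m$ changes $r_{kl}$ to $r_{kl}-r_{km}r_{lm}/(t+r_{mm})$. Moreover, as rational functions of $\lambda$,
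$$B^TQ_H^{-1}B=I-t(tI+R)^{-1},\qquad |Q_H|=|P|\,|I+R/t|. \tag{2}$$

*Proof.* The matrix $P$ of a sum is block diagonal, with the blocks $P$ and $P'$. Closing a port with the indicator vector $b$ adds $bb^T$ to $P$. The formulas follow from the Woodbury identity and its determinant version. $\square$

Two networks, both admissible for $t>0$, serve as building blocks. The *link* is a single vertex lying in two ports. It has $P=t$, and its response is the $2\times2$ matrix $J$ of ones. The *petal* is a pair of nonadjacent vertices forming one port, and its response is $2$.

Arrange two or three links in series, so that consecutive links share a port. Add one-port networks with responses $s$ and $s'$ at the inner ports, and close these ports. By Lemma 1, the resulting networks have the responses
$$I-\frac{J}{\lambda+s}\qquad\text{and}\qquad I-\begin{pmatrix}\lambda+s&1\\1&\lambda+s'\end{pmatrix}^{-1}. \tag{3}$$
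Their two ports are disjoint and connected by a path. The off-diagonal entries in (3) are
$$-\frac1{\lambda+s}\qquad\text{and}\qquad\frac1{(\lambda+s)(\lambda+s')-1}. \tag{4}$$

**Remark 1.** Networks are the Hoffman graphs of Woo and Neumaier [9], with ports in the role of fat vertices. Links and petals are the usual constituents of Hoffman's generalized line graphs.

## 3. EXCEPTIONAL VALUES

**Theorem 1.**

(i) A nonzero complex number is exceptional for some graph if and only if it is algebraic.

(ii) Every algebraic number in $(0,\frac12]$ is both regular and exceptional for some graph.

(iii) No negative number, and only finitely many rational numbers greater than $\frac12$, have the property in (ii).

*Proof.* Exceptional values are algebraic by definition. For $\varepsilon=\frac12$, take the complete graph on $ijkl$ without the edge $kl$. The Schur complement of $A^{G,\varepsilon}$ on $ij$ is $\frac12I$, so that $\varepsilon$ is regular and exceptional.

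Let $\lambda\ne0,2$ be algebraic of degree $d$. Sums of petals have every positive even integer for a response. Choose distinct such integers $s_1,\dots,s_d$, different from $-\lambda$. The numbers $b_k=1/(\lambda+s_k)$ form a basis of $F$ over $\mathbb Q$, because a nontrivial relation would give a nonzero polynomial of degree less than $d$ vanishing at $\lambda$. For a large even integer $s$ put
$$b'_k=\frac1{(\lambda+s_k)(\lambda+s)-1}.$$
As $s\to\infty$, the elements $sb'_k$ tend to $b_k$ in the algebra $F\otimes\mathbb R$. Hence, for large $s$, all coordinates of $\sum_kb'_k$ in the basis are positive. This gives
$$n_0\sum_kb'_k-\sum_kn_kb_k=0$$
with positive integers $n_0,\dots,n_d$. By (4), a sum $H$ of networks (3) has $r_{12}=0$ at $\lambda$.

Form $G$ by joining a new vertex $i$ to $C_1$ and a new vertex $j$ to $C_2$, and let $K$ be the vertex set of $H$. By (2), the Schur complement of $Q_G$ on $ij$ is $(\lambda-1)I+t(tI+R)^{-1}$, and
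$$|(Q_G)_{iK,jK}|=\pm|P|\,r_{12}/t$$
as rational functions. This minor vanishes at $\lambda$ although $i$ and $j$ are connected, which proves (i). If $t>0$, then $H$ is admissible and the Schur complement is positive definite, which proves (ii).

Suppose that $\varepsilon$ is regular and exceptional for $G$. Passing to an induced subgraph, one can assume that $G$ is connected and that an entry $[(A^{G,\varepsilon})^{-1}]_{i,j}$ vanishes. For $\varepsilon<0$ this contradicts (1).

Let $\varepsilon>\frac12$ be rational. Then $\varepsilon<1$, and the least eigenvalue of $G$ exceeds $-2$. By (1), the lowest nonzero coefficient of the corresponding cofactor polynomial is $\pm w_0$. Thus, the numerator of $\varepsilon$ divides the number $w_0$ of shortest paths between $i$ and $j$. These vertices are not nonadjacent twins. Otherwise, the Schur complement on $ij$ would have the off-diagonal entry $-b^TQ_{G-ij}^{-1}b<0$, where $b$ indicates their neighbours. Therefore, (DC) gives $w_0\le2$ unless $G$ has at most eight vertices. The numerator of $\varepsilon$ is bounded, and (iii) follows. $\square$

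The representations in [7, Corollary 2] use a parameter sufficiently close to zero. The next theorem says how close is sufficient.

**Theorem 2.** Every exceptional value of a graph with $n$ vertices satisfies $|\varepsilon|\ge\frac12n^{-3}4^{-n/5}$. For all large $n$, some graph with $n$ vertices has a regular exceptional value in $(0,\,8\cdot4^{-n/5})$.

*Proof.* After passing to an induced subgraph, it suffices to bound the nonzero roots of (1). Let $L_r$ be the layer of vertices at distance $r$ from $i$. A walk counted by $w_k$ is determined by the times and places of its first visits to $L_1,\dots,L_\ell$ and by its $k$ remaining vertices. Since $m\le3^{m/3}$ for all integers $m$,
$$w_k\le\binom{\ell+k}{k}n^k\prod_{r\le\ell}\#L_r\le n^{2k}3^{n/3}. \tag{5}$$

A better bound is needed for $k=1$. Call the shortest paths from $i$ to $j$ geodesics. For each vertex $a$ on a geodesic, fix a shortest path $\Pi_a$ from $a$ to $j$. A walk counted by $w_1$ has one step $uv$ inside a layer, and each other step leads to the next layer. Let $a$ be the last vertex of its part from $i$ to $u$ that lies on a geodesic. Let $b$ be the first vertex of its part from $v$ to $j$ that lies on $\Pi_a$. Replacing the segment between $a$ and $b$ by that of $\Pi_a$ produces a geodesic.

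The walk can be recovered from this geodesic, the vertices $a,b,v$, and the other removed vertices. The latter avoid $\Pi_a$ and lie in distinct layers, which are determined by $a,b,v$ and all meet $\Pi_a$. Since $m-1\le4^{m/5}$ for all integers $m$, it follows that $w_1\le n^34^{n/5}w_0$. Together with (5) and $3^{1/3}<4^{2/5}$, this yields $w_k\le(n^34^{n/5})^kw_0$ for all $k$. The first term of (1) therefore dominates the rest when $0<|\varepsilon|<\frac12n^{-3}4^{-n/5}$.

For the example, let $m=\lfloor(n-1)/5\rfloor$. Connect $i$ and $j$ by two internally disjoint paths of lengths $m$ and $m+1$. Replace each inner vertex of the longer path by four nonadjacent twins, and add isolated vertices if necessary. Then $w_0=1$ and $w_1=4^m$. By (5), the function $\sum_kw_k(-\varepsilon)^k$ equals $-1+o(1)$ at $\varepsilon=2\cdot4^{-m}$. It equals $1$ at zero, so it has a root in between. For large $n$ this root is less than $1/n$, and hence regular. $\square$

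**Remark 2.** When $1/\varepsilon$ is a totally real algebraic integer, the existence claim of Theorem 1(i) follows from [5]. It suffices to take an edge together with a separate component having the eigenvalue $-1/\varepsilon$. The resulting matrix is singular, however, and defines no regular Gaussian vector.

## 4. RESPONSES OF NETWORKS WITH ONE PORT

In this section $\lambda>2$ is real. Let $T$ be the set of responses of the admissible one-port networks, including the empty one. Then $T\subseteq F\cap[0,\infty)$ contains $0$ and $2$ and is closed under addition. Adding a network at one port of a link and closing this port shows that $T$ is closed under
$$\psi(s)=1-\frac1{t+1+s}.$$
The goal is to prove that, for suitable $\lambda$, the set $T$ contains all large elements of $F$. Two approximate statements come first.

**Lemma 2.** The closure $\bar T$ of $T$ in $\mathbb R$ contains $[c,\infty)$, where $c=\frac12$ for $t\le\frac12$ and $c=t(t+1)$ for $t>\frac12$.

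*Proof.* The set $\bar T$ is closed under addition and $\psi$, and it contains $1=\lim_k\psi(2k)$. Suppose there are $c'\ge c$ and $\kappa$ with $\kappa\psi'(c')<1$ such that every $s\ge c$ is the sum of an element of $\bar T$ and at most $\kappa$ numbers from $\psi([c',\infty))$. Let $g\le1$ be the supremum over $s\ge c$ of the distance from $s$ to $\bar T\cap[s,\infty)$. Rounding the arguments of $\psi$ up to $\bar T$ and using concavity gives $g\le\kappa\psi'(c')g$. Hence $g=0$. It remains to find $c'$ and $\kappa$.

For $t\le\frac12$, take $c'=1-t$ and $\kappa=2$. Indeed, $\psi([c',\infty))=[\frac12,1)$ and $\psi'(c')=\frac14$.

For $t>\frac12$, put $a=t+1$ and $c'=c=a^2-a$. Then $\psi([c',\infty))=[1-a^{-2},1)$ and $\psi'(c')=a^{-4}$. Given $s\ge c$, let $n=\lceil s\rceil$ and write $a(n-s)=k+f$ with an integer $k$ and $0\le f<1$. Provided that $k+af\le n$, the number $s$ is the sum of $k$ copies of $\psi(0)=1-1/a$, of $\lceil af\rceil$ numbers from $[1-a^{-2},1)$, and of a nonnegative integer. Thus, $\kappa=\lceil a\rceil<a^4$ will do.

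To verify the proviso, note that $k+f<a$. If $k\ge1$, then $f<a-1$ and
$$k+af-(n-s)=(1-1/a)(k+f+af)<a^2-a\le s.$$
If $k=0$, only the case $n<a$ needs attention. Then $a^2-a<a$, so that $a<2$, $n=1$ and $s\ge\frac34$. Hence $af=a^2(1-s)\le1$. $\square$

Let $H$ be a graph with a root $v$ such that $Q_{H-v}$ is positive definite. The Schur complement
$$x=\lambda-b^TQ_{H-v}^{-1}b,$$
where $b$ indicates the neighbours of $v$, is called a *pivot*. For $x\neq1$, the network $H$ with the single port $\{v\}$ has the response $t/(x-1)$. It is admissible if $x>1$. Let
$$Y=\{t/(1-x):\ x<1\text{ is a pivot}\}.$$
The following rule holds:
$$y\in Y,\quad s\in T,\quad w=y-t-s\in(0,1)\quad\Longrightarrow\quad\frac w{1-w}\in Y. \tag{6}$$
To see it, add to $H$ an admissible network with the response $s$. The matrix $Q$ of the sum is positive definite, because by (2) its Schur complement at $v$ is $t/(t+s)-t/y>0$. The response of the sum is $s-y$. By (2) again, a new root joined to its port has the pivot $1+t-t/w$, which proves (6).

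If $x>0$ is a pivot, then so is $\lambda-1/x$, by attaching a new root to the old one. This map has the fixed points $1/q<1<q$, where $\lambda=q+1/q$. The path on four vertices, rooted at an inner vertex, has the pivot
$$x_0=\lambda-\frac1\lambda-\frac\lambda{\lambda^2-1}=\frac1q+\frac{q\,(q^6-q^2-1)}{(q^2+1)(q^4+q^2+1)}. \tag{7}$$
Thus, $x_0>1/q$ if and only if $\lambda>\lambda^*$.

**Lemma 3.** If $\lambda>\lambda^*$, then $Y$ is unbounded.

*Proof.* Let $t>\frac12$. Join a root to $k$ pendant vertices and to the port of a network with the response $s\in T$. The pivot is $1+t-k/\lambda+t/(t+s)$. By Lemma 2, the values of the last term are dense in $(0,1/\lambda]$. Hence the pivots are dense in $(-\infty,1]$.

Let $t\le\frac12$. First, a pivot in $(1/q,1)$ is found. If $x_0<1$, it is $x_0$. Otherwise $\lambda>2.05$ by (7), and so $1/q<\frac45$. In this case, join a root to all vertices of two disjoint cliques of sizes $k,l\ge1$. The pivot
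$$\lambda-\frac k{\lambda+k-1}-\frac l{\lambda+l-1}$$
exceeds $1$ for $k=l=1$ and tends to $t$ as $k,l\to\infty$. Increasing $k$ or $l$ by one lowers it by at most $(\lambda-1)/(\lambda^2+\lambda)<\frac15$. Therefore, it takes a value in $(\frac45,1)$.

The iterates of this pivot under $x\mapsto\lambda-1/x$ increase to $q>1$. The last one below $1$ is at least $1/(t+1)$, so that some $y\in Y$ satisfies $y-t\ge1$. Apply (6) with a multiple $s$ of $\psi(0)=t/(t+1)$ for which $1/(t+1)\le w<1$. This gives $y'\in Y$ with $y'\ge1/t\ge t+\frac32$. By Lemma 2, elements of $T$ approach $y'-t-1$ from above. Hence (6) applies to $y'$ with $w$ arbitrarily close to $1$. $\square$

In the rest of the section, $\lambda$ is an algebraic integer of degree $d$, and $\mathcal O=\mathbb Z[\lambda]$.

**Lemma 4.** The additive group generated by $T$ is $F$.

*Proof.* Fix a prime $p$, and give $F\cong\mathbb Q^d$ the coordinatewise $p$-adic topology. The field operations are continuous. The closure $Z$ of $T$ in $F$ is a group, since $(p^k-1)s\to-s$. It is closed under $\psi$ wherever $\psi$ is defined.

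The matrix $\begin{pmatrix}1&t\\1&t+1\end{pmatrix}$ of $\psi$ has determinant one, and so it has a finite order $n_k$ modulo $p^k\mathcal O$. Consequently, the iterates $\psi^{n_k}(-t)$ tend to $-t$. They belong to $T$, because $\psi(-t)=0$. Hence $\pm t\in Z$.

Take four copies of the first network in (3), with $s'$ in place of $s$. Sum them, add a network with the response $s$ at the second port, and close this port. This shows that
$$4(1-b)-\frac{16b^2}{4(1-b)+t+s}\in T,\qquad b=\frac1{\lambda+s'},$$
for all $s,s'\in T$. Letting $s'\to-t$ and $s\to2-t$ gives $1\in Z$.

Now $1/z=1-\psi(z-1-t)$ shows that $Z$ is closed under inversion. It is then closed under division by positive integers, as $z/k=(kz^{-1})^{-1}$. It is closed under squaring by Hua's identity
$$z^2=z+\bigl((z-1)^{-1}-z^{-1}\bigr)^{-1},\qquad z\ne0,1,$$
and hence under multiplication. Being a field that contains $t$, the set $Z$ equals $F$.

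Proper $\mathbb Q$-subspaces are closed, so that $T$ spans $F$. The group $\Gamma=T-T$ thus contains $m\mathcal O$ for some integer $m\ge1$. Let $x\in F$. For every $p$, density provides $s\in T$ and an integer $k$ prime to $p$ such that $k(x-s)\in m\mathcal O$. The ideal $\{k\in\mathbb Z:kx\in\Gamma\}$ therefore lies in no $p\mathbb Z$, whence $x\in\Gamma$. $\square$

Suppose further that $\lambda$ is totally real. The $d$ real embeddings, with the identity first, make $F$ a dense subring of $\mathbb R^d$ and $\mathcal O$ a lattice. The space $\mathbb R^d$ carries the maximum norm. An open set $V\subseteq\mathbb R^d$ is called *full* if $V\cap F\subseteq T$.

**Lemma 5.** A nonempty full set exists.

*Proof.* It suffices to find a ball whose points from $F$ lie in $U=t+1+T$. Note that
$$u_0,u_1,\dots,u_n\in U\quad\Longrightarrow\quad u_0+n-\sum_{i=1}^nu_i^{-1}\in U. \tag{8}$$
The proof is a descent on denominators.

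Choose a basis $b_1,\dots,b_d$ of $F$ in $T\cap\mathcal O$. In the open cone spanned by it, choose a closed ball $D$ that avoids the coordinate hyperplanes. Then, for each integer $k\ge1$,
$$MD\cap k^{-1}\mathcal O\subseteq U\quad\text{for all sufficiently large }M. \tag{9}$$
Indeed, let $\Lambda=\sum_i\mathbb Zb_i$. The image of $T$ in the torsion group $F/\Lambda$ is a subgroup, and by Lemma 4 it is the whole group. Hence the finitely many cosets of $\Lambda$ in $k^{-1}\mathcal O$ have representatives in $U$. For large $M$, a point of $MD\cap k^{-1}\mathcal O$ differs from its representative by a positive integer combination of the $b_i$.

Let $\nu(z)\le\|z\|$ be the geometric mean of the absolute values of the coordinates of $z$. It is multiplicative, and on $F$ its $d$th power is the absolute value of the field norm. There is a constant $\gamma$ such that, for all nonzero $z\in\mathcal O$,
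$$\text{each point of }\mathbb R^d\text{ is within }\gamma/\nu(z)\text{ of }z^{-1}\mathcal O. \tag{10}$$
In fact, by Minkowski's theorem this lattice contains some $\xi\ne0$ with $\|\xi\|=O(1/\nu(z))$, and then it contains $\xi\mathcal O$. For $x\in F$, let $h(x)$ be the least $\nu(z)$ over the nonzero $z\in\mathcal O$ with $zx\in\mathcal O$. Then $h(x)^d$ is a positive integer and $h(x)^dx\in\mathcal O$.

Let $D$ have the centre $v$ and the radius $2a$, and let $D'$ be the concentric ball of radius $a$. Choose $r>0$ so that all points within $2r$ of $v^{-1}$ have inverses in $D'$. Put $c=\|v^{-1}\|+2r$ and $h_0=4c\gamma/r$, and fix an integer $k\ge3\gamma/(ar)$. Finally, take $M\ge2ck$ so large that (9) holds for both $k$ and $\lfloor h_0^d\rfloor!$, and that $n=\lfloor aM/2\rfloor\ge aM/3$.

Every $x\in F\cap MD'$ is shown to lie in $U$, by induction on $h(x)^d$. For $h(x)\le h_0$ this follows from (9). Let $h(x)=\nu(z)>h_0$, where $z,zx\in\mathcal O$. By (10), there is $u_0\in k^{-1}\mathcal O$ within $\gamma/k\le nr/M$ of $x-n+nv^{-1}/M$. Then $\|u_0-x\|\le n+nc/M\le aM$, so that $u_0\in U$ by (9). The element $W=u_0+n-x$ satisfies
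$$\|MW/n-v^{-1}\|\le r.$$

Put $z'=\lceil2\gamma M/(rk\,h(x))\rceil\,kz$. Then $W\in z'^{-1}\mathcal O$ and
$$2\gamma M/r\le\nu(z')\le2\gamma M/r+k\,h(x).$$
By (10), choose $W_i\in z'^{-1}\mathcal O$ within $r/(2M)$ of $iW/n$, with $W_0=0$ and $W_n=W$. The differences $w_i=W_i-W_{i-1}$ satisfy $\|Mw_i-v^{-1}\|\le2r$. Therefore, $u_i=w_i^{-1}$ lies in $F\cap MD'$. Both $z'w_i$ and $(z'w_i)u_i$ belong to $\mathcal O$, whence
$$h(u_i)\le\nu(z')\,c/M\le\tfrac12h_0+\tfrac12h(x)<h(x).$$
By induction $u_i\in U$, and (8) gives $x=u_0+n-\sum_iw_i\in U$. $\square$

A totally real algebraic integer is called *leading* if none of its conjugates is larger. Negative conjugates of larger absolute value are allowed. The final hypothesis is
$$\lambda>\lambda^*\text{ is leading, and either }\lambda\ge2.04\text{ or no conjugate of }\lambda\text{ lies in }(2,\lambda^*]. \tag{11}$$

**Lemma 6.** Under (11), every embedding $\sigma$ of $F$ other than the identity is negative at some element of $T$.

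*Proof.* Let $\mu=\sigma(\lambda)$, so that $\mu<\lambda$ and $\mu\ne2$.

Suppose $\mu<2$. For large $k$, the element $s=\psi(2k)$ has $0<\sigma(s)<1$. Some multiple $s'$ of $s$, possibly zero, then has $1-\mu<\sigma(s')<2-\mu$. This means $\sigma(\psi(s'))<0$.

For $\mu>2$ it suffices to find a rooted graph whose pivots at $\mu$ and $\lambda$ satisfy $x(\mu)<1<x(\lambda)$. Its response $t/(x(\lambda)-1)$ then lies in $T$ and has the negative conjugate $(\mu-2)/(x(\mu)-1)$. A pivot defined at $\mu$ is also defined at $\lambda$, and $x(\lambda)-x(\mu)\ge\lambda-\mu$. Hence, if $\mu>\lambda^*$, the graph is supplied by Lemma 3 applied to $\mu$.

If $2<\mu\le\lambda^*$, then $\lambda\ge2.04$. Start from (7) and put $x_{k+1}=\lambda-1/x_k$. The functions $x_0,\dots,x_3$ have the values $\frac56,\frac45,\frac34,\frac23$ at $2$ and increase on $[2,\infty)$. They are therefore pivots. At $\mu$, the value $x_0$ does not exceed the smaller fixed point, whence $x_3(\mu)<1$. At $2.04$, the four functions exceed $0.9$, $0.928$, $0.962$ and $1$, respectively. $\square$

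**Lemma 7.** Under (11), the set $T$ contains $F\cap[c,\infty)$ for some $c$, and $Y=F\cap(0,\infty)$.

*Proof.* Sums of full sets are full, because $F$ is dense in $\mathbb R^d$. Translates of a full set by elements of $T$ are full. The map $\psi$ acts coordinatewise, with one pole in each coordinate, and it maps a full set avoiding the poles to a full set.

Start from a full box $I_1\times\dots\times I_d$, given by Lemma 5, and fix $k\ge2$. Adding copies of the box makes $I_k$ arbitrarily long. By Lemma 6 and $2\in T$, the $k$th coordinate takes both signs on $T$. A translation therefore moves $I_k$ over the pole. Remove the poles from all factors and apply $\psi$. Now the $k$th factor contains all numbers of large absolute value, and any factor that was $\mathbb R$ has become $\mathbb R\setminus\{1\}$. In the sum of two copies of this set, all these factors equal $\mathbb R$.

Repeating the step for $k=2,\dots,d$ yields a full set $I\times\mathbb R^{d-1}$, with a nonempty open interval $I\subseteq(0,\infty)$. The sums of copies of $I$ cover a half-line, which proves the first assertion.

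By Lemma 3, some $y\in Y$ exceeds $c+t+1$. Then (6) applies with every $w\in F\cap(0,1)$, which proves the second one. $\square$

**Remark 3.** The idea of generating a number field by addition and one fractional linear map is due to Salez [8]. There the generated set becomes a group, which admissibility forbids here. Lemmas 4–7 replace that step. The tree behind (7), and the tuning of the least eigenvalue by cliques inserted along a path, come from the work of Jiang and Polyanskii [6], who build on Hoffman. Lemma 3 is a rooted counterpart of their density theorem.

## 5. UNIVERSAL VALUES

This section first derives necessary conditions for universality and then constructs the marginals. The obstructions rest on *CI* structures that prescribe the value of a correlation. That *CI* constraints can encode arithmetic is known from [3]; a small explicit instance suffices here.

**Lemma 8.** For each integer $m\ge2$ there is a rational positive definite matrix $S$ with two indices $u,v$ such that every positive definite $S'$ with $\langle\!\langle S'\rangle\!\rangle=\langle\!\langle S\rangle\!\rangle$ gives $u$ and $v$ the squared correlation $1-1/m$.

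*Proof.* The indices are $i,j,v$ and those of a set $L$ with $m+1$ elements, one of which is $u$. Put
$$s_{ll}=s_{il}=s_{jl}=1\quad(l\in L),\qquad s_{uv}=1,\qquad s_{vv}=\frac m{m-1},\qquad s_{ij}=m.$$
Let the other off-diagonal entries vanish, and take $s_{ii},s_{jj}$ so large that $S$ is positive definite. Then $\langle\!\langle S\rangle\!\rangle$ contains $(ij|uv)$ and all couples $(ij|L\setminus l)$ with $l\in L$.

The matrix $S'$ has the same zero entries as $S$. Put $\tau_l=s'_{il}s'_{jl}/s'_{ll}$. The couples $(ij|L\setminus l)$ say that $s'_{ij}=\sum_{k\ne l}\tau_k$ for each $l$. Hence $\tau_u=s'_{ij}/m\ne0$. The couple $(ij|uv)$ says that $s'_{ij}=\tau_u/(1-\rho^2)$, where $\rho$ is the correlation of $u$ and $v$. $\square$

**Theorem 3.** If $\varepsilon$ is universal, then $\lambda=1/\varepsilon$ is a leading totally real algebraic integer greater than $\lambda^*$.

*Proof.* Suppose that $\varepsilon$ is negative or transcendental. By Theorem 1, two variables of an $\varepsilon$-marginal are then correlated exactly when their vertices are connected. Being correlated is not a transitive relation for general rational covariance matrices. Hence a universal $\varepsilon$ is positive and algebraic.

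By Lemma 8, for each $m\ge2$ there is a connected graph $G$, with $Q_G$ positive definite, in which two vertices $u,v$ have the squared correlation $1-1/m$.

If $\lambda$ is not an algebraic integer, then $|\varepsilon|_{\mathfrak p}<1$ for an absolute value of $F$ lying over some prime $p$. The matrix $A^{G,\varepsilon}$ and its inverse are congruent to $I$ modulo the maximal ideal of the valuation ring. This forces $|1-1/m|_{\mathfrak p}<1$, which is false for $m=p$.

Next, write $g_H(z)=[(zI+A_H)^{-1}]_{u,u}$. Comparing the variance of $u$ with its conditional variance given $v$ yields
$$g_G(\lambda)=m\,g_{G-v}(\lambda). \tag{12}$$
The same equation holds at every conjugate $\mu$ of $\lambda$. For $H=G$ and $H=G-v$, the spectral theorem gives
$$g_H(z)=\int\frac{d\pi(\theta)}{z+\theta}$$
with a probability measure $\pi$ on $(-\lambda,\infty)$ of mean zero. By Markov's inequality, $\pi$ gives $(-\lambda,\lambda]$ mass at least $\frac12$.

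Assume that $\mu$ is nonreal or greater than $\lambda$. Then $|g_H(\mu)|$ is at most the reciprocal of the distance from $\mu$ to $(-\infty,\lambda]$. It is at least $\frac12|\operatorname{Im}\mu|(|\mu|+\lambda)^{-2}$ in the first case, and at least $\frac12(\mu+\lambda)^{-1}$ in the second one. These bounds do not depend on $H$, so they contradict (12) at $\mu$ for large $m$. Thus, $\lambda$ is totally real and leading.

The number $\lambda^*$ is not totally real, since its square $\beta^2+\beta+1$ generates the cubic field $\mathbb Q(\beta)$, which has nonreal embeddings. If $2<\lambda<\lambda^*$, then (JP) bounds $g_G(\lambda)$ independently of $G$, while $g_{G-v}(\lambda)\ge1/\lambda$. This again contradicts (12).

It remains to exclude $\lambda\le2$. Subdivide once every edge of the complete graph on a nine-element set $X$. Take a rational positive definite matrix whose nonzero off-diagonal entries correspond to the edges of the resulting graph. Suppose that an $\varepsilon$-marginal of $G$ has this zero pattern. One can assume that $G$ is connected. By (DC), deleting at most one vertex turns $G$ into the line graph of a tree, and at least eight edges of the tree belong to $X$.

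Root the tree, and choose a lowest vertex with at least three edges from $X$ below it. Each branch descending from this vertex contains at most three such edges. Hence some union $V_1$ of these branches contains between three and five. Let $V_2$ consist of the other vertices of $G$. Edges of the tree from different classes can meet only at the chosen vertex. Therefore, $(Q_G)_{V_1,V_2}$ has rank at most two, and by block inversion so has $(Q_G^{-1})_{V_1,V_2}$.

On the other hand, pair three elements of $X\cap V_1$ with three elements of $X\cap V_2$. Each of the three corresponding subdivided edges contains an edge between $V_1$ and $V_2$. These three edges form an induced matching in the subdivided graph. They give a nonsingular diagonal $3\times3$ submatrix of $(Q_G^{-1})_{V_1,V_2}$, a contradiction. $\square$

**Theorem 4.** If $\lambda=1/\varepsilon$ satisfies (11), then every positive definite matrix with entries in $\mathbb Q(\varepsilon)$ is a positive multiple of an $\varepsilon$-marginal. In particular, $\varepsilon$ is universal.

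*Proof.* Let $S$ be such a matrix, of order $m$, and let $c$ be as in Lemma 7. By that lemma and (4), there is $\delta>0$ such that each $b\in F$ with $0<|b|\le\delta$ is the off-diagonal response of an admissible network (3). The diagonal responses of these networks lie in $[0,1]$. Choose a rational $\eta>0$ so small that $W=(I+\eta S^{-1})^{-1}$ satisfies
$$w_{kk}-\delta^{-1}\sum_{l\ne k}|w_{kl}|\ge\tfrac12\qquad\text{for all }k,$$
and choose a positive integer $y\ge2(c+m+t)$.

An admissible network $H$ with $m$ disjoint ports and the response $R=yW-tI$ is built as a sum. Between each two ports $k<l$, place $\lceil y|w_{kl}|/\delta\rceil$ equal networks (3) whose off-diagonal responses add up to $yw_{kl}$. The amount still missing from each diagonal entry belongs to $F$ and is at least $y/2-m-t\ge c$. By Lemma 7, it is supplied by a one-port network.

The same lemma provides a rooted graph with the pivot $1-t/y$. Form $G$ from $H$ and $m$ copies of this graph, joining the $k$th root to all vertices of $C_k$. After the roots are deleted, $Q_G$ is block diagonal with positive definite blocks. By (2), its Schur complement on the roots is
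$$\Bigl(1-\frac ty\Bigr)I-\bigl(I-t(yW)^{-1}\bigr)=\frac ty\,(W^{-1}-I)=\frac{t\eta}y\,S^{-1}.$$
Hence $Q_G$ is positive definite, and the block of $(A^{G,\varepsilon})^{-1}$ on the roots equals $\frac{\lambda y}{t\eta}S$. $\square$

The field in Theorem 4 cannot be enlarged, because all $\varepsilon$-marginals have their entries in $\mathbb Q(\varepsilon)$.

**Corollary 1.** For $0<\varepsilon\le0.49$, the following are equivalent.

(i) The parameter $\varepsilon$ is universal.

(ii) Every positive definite matrix over $\mathbb Q(\varepsilon)$ is a positive multiple of an $\varepsilon$-marginal.

(iii) The number $1/\varepsilon$ is a totally real algebraic integer with no larger conjugate.

**Corollary 2.** The rational universal parameters are exactly $\frac13,\frac14,\frac15,\dots$ The set of all universal parameters has the closure $[0,1/\lambda^*]$.

*Proof.* Both corollaries follow from Theorems 3 and 4. For the density, note that the numbers $k+l\sqrt2>\lambda^*$, with integers $k,l$ such that $k-l\sqrt2<2$, satisfy (11) and are dense in $(\lambda^*,\infty)$. $\square$

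**Remark 4.** The representations over a four-element set in [7, Section 5] can be chosen rational. Hence all 629 relations found there occur among the marginals at the single parameter $\varepsilon=\frac13$.

**Remark 5.** Universality is left undecided only when $1/\varepsilon$ is leading, lies in $(\lambda^*,2.04)$, and has a conjugate in $(2,\lambda^*)$. The irrational regular exceptional values above $\frac12$ are not classified here, and no bound on the size of the graphs in Theorem 4 is claimed.
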